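\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\begin{center}
{\Large\textbf{When Can the Solution to Zakai's Equation\\[1mm] Be Estimated Without Bias at Finite Cost?}}
\end{center}
\begin{center}
Claude\\
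Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask when the solution to Zakai's equation, with possibly correlated noise, has an almost surely unbiased estimator with finite variance and finite expected cost. For smooth bounded coefficients, we prove that such estimators exist for all initial points, horizons and test functions if and only if the operators that multiply the observation noise commute. In the commuting case we construct one, in any dimension and without ellipticity, from a new antithetic coupling that leaves the data unchanged. The impossibility result covers every randomized algorithm that takes adaptive linear measurements of the observation path. It holds for almost every record on which an explicit commutator process does not vanish. We also find the exact price of unbiasedness in that case. For example, the number $N$ of measurements can have $N/\log^{\beta}(2+N)$ integrable, with finite variance, if and only if $\beta>2$.
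\end{abstract}

\section{Introduction}

On a probability space $(\Omega,\mathcal{F},\mathbb{P})$ let $B$ and $W$ be independent standard Brownian motions of dimensions $d_y$ and $d_w$. An observation $Y_t\in\R^{d_y}$ and a signal $X_t\in\R^{d_x}$ start from $0$ and $x_*$, and satisfy
\begin{align}
dY_t&=h(X_t)\,dt+dB_t,\label{eq:obs}\\
dX_t&=b(X_t)\,dt+\sigma(X_t)\,dW_t+\rho(X_t)\,dB_t.\label{eq:sig}
\end{align}
Fix $T>0$ and put $\lambda_t=\int_0^th(X_s)^*dY_s-\frac12\int_0^t|h(X_s)|^2ds$. Under $d\Pb=e^{-\lambda_T}d\mathbb{P}$, the processes $Y$ and $W$ are independent Brownian motions on $[0,T]$. With $\cY_t=\sigma(Y_s:s\le t)$, the unnormalized filter $\gamma_t(\varphi)=\E[\varphi(X_t)e^{\lambda_t}|\cY_t]$ solves Zakai's equation \cite{bain}
\[
d\gamma_t(\varphi)=\gamma_t(\mathcal{L}\varphi)\,dt+\sum_{k=1}^{d_y}\gamma_t(M_k\varphi)\,dY^k_t,\qquad M_k\varphi=\rho_k\cdot\nabla\varphi+h_k\varphi .
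\]
Here $\mathcal{L}$ is the generator of $X$ and $\rho_k$ is the $k$th column of $\rho$. In particular $\gamma_T(1)$ is the likelihood of the data. We seek a random variable, computed from finitely many readings of $Y$, whose mean given $\cY_T$ is $\gamma_T(\varphi)$.

Ruzayqat and Jasra \cite{rj} introduced such an estimator for $\rho=0$, by applying the randomization of \cite{mcleish,rhee,vihola} to coupled particle filters. It has finite variance but infinite expected cost. With high probability it reaches accuracy $\epsilon$ at cost $\mathcal{O}(\epsilon^{-3}|\log\epsilon|^{3+\beta})$ for some $\beta>0$, against $\mathcal{O}(\epsilon^{-3})$ for their biased multilevel method. They read this gap as the price of unbiasedness. Both figures are upper bounds for particular methods, so it remained open whether any price must be paid.

Related work does not settle this. The unbiased filters of \cite{jly,jmo} concern observations in discrete time, and the Monte Carlo scheme of \cite{beck} is a time discretization. The unbiased and exact simulation methods of \cite{htt,bjl} generate all of their own noise, whereas here $Y$ is given. The impossibility theorems of \cite{jt} concern the sign of an estimator. The construction of \cite{rhee} has finite variance and finite expected cost when the level variances decay faster than the level costs grow, but its failure otherwise says nothing about other estimators. We know of no earlier result that excludes all of them.

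We show that the answer is governed by the commutators $[M_j,M_k]=M_jM_k-M_kM_j$.
\begin{enumerate}
\item If they vanish, no price need be paid. We give an unbiased estimator with finite variance and finite expected cost, so accuracy $\epsilon$ costs $\mathcal{O}(\epsilon^{-2})$ (Theorem \ref{thm:main}). This includes $\rho=0$, and every model with $d_y=1$.
\item For given $(x_*,T,\varphi)$ we define a commutator process. Every unbiased estimator has infinite conditional variance or infinite conditional expected cost, for almost every record on which this process is not identically zero. If the process vanishes almost surely, finite variance and a finite expected number of readings can be had together (Theorem \ref{thm:path}).
\item In the non-commuting case an integral test determines which moments of the cost are compatible with finite variance. The randomized Euler scheme attains all of them (Theorem \ref{thm:law}).
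\end{enumerate}
The lower bounds allow arbitrary adaptive linear measurements of $Y$ and unlimited computation.

Commutativity is a familiar condition elsewhere. It underlies the classical robust representation of the filter with correlated noise \cite{davis}; without it one supplies the L\'evy area of $Y$ \cite{cdfo}. It also governs the barrier $n^{-1/2}$ for strong approximation from $n$ values of a Brownian path \cite{cc,mg}; see \cite{dickinson} for linear measurements and the L\'evy area. That barrier is exactly the Monte Carlo rate, so it does not by itself exclude the estimators we study. We use two further arguments. One is that stratifying the random seed, as in \cite{haber}, turns such an estimator into an approximation with error $o(n^{-1/2})$. The other is an operator version, for Gaussian measurements, of the revealment inequality of Schramm and Steif \cite{ss}. Our positive result builds on the antithetic idea of Giles and Szpruch \cite{gs}, with a different coupling.

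Section \ref{sec:review} sets out the model and the class of algorithms. Section \ref{sec:method} describes the estimator. Section \ref{sec:theory} contains the theorems and their consequences for cost, and Section \ref{sec:examples} gives examples. The technical lemmas are proved in the appendix.

\section{Review of Relevant Methodology}\label{sec:review}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the norm of $\mathbb{L}_q(\Pb)$. A random variable is $O_q(a)$ if its $\mathbb{L}_q$ norm is at most $C_qa$ for every $q<\infty$. Constants may depend on the model, $T$, $\varphi$ and $q$, but not on the level $l$. For vector fields, $[V,V']=(\nabla V')V-(\nabla V)V'$. Put $\Delta_l=T2^{-l}$, and let $\cD_l$ be generated by $Y_{m\Delta_l}$, $m\le 2^l$.

Let $H=\mathbb{L}_2([0,T];\R^{d_y})$. For $v\in H$, $Y(v)=\int_0^Tv^*dY$ is defined by its expansion in the Haar basis. It is thus jointly measurable in $(v,Y)$, and point values of $Y$ are a special case. The Hilbert--Schmidt and trace norms are $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$, and $D$ is the Malliavin derivative. We use standard facts on stochastic flows and their Malliavin derivatives \cite{kunita,nualart}.

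\subsection{The Model and its Commutator Process}

The following is assumed throughout. No ellipticity is required.
\begin{itemize}
\item[\textbf{(D1)}] The functions $b,\sigma,\rho,h$ and $\varphi$ are smooth and bounded, with bounded derivatives of all orders.
\end{itemize}
Set $Z=(Y,W)$ and $\xi=(X,\lambda)$. The indices $a,b$ range over all components of $Z$, and $j,k$ over those of $Y$. Under $\Pb$,
\[
d\xi_t=A_0(\xi_t)\,dt+\sum_aA_a(\xi_t)\,dZ^a_t,
\]
where $A_0=(b-\rho h,-\frac12|h|^2)$, $A_k=(\rho_k,h_k)$ and $A_{d_y+i}=(\sigma_i,0)$. Our target is
\[
F:=\gamma_T(\varphi)=\E[f(\xi_T)|\cY_T],\qquad f(x,\lambda)=\varphi(x)e^{\lambda}.
\]
Since $A_k\cdot\nabla f=(M_k\varphi)e^\lambda$, we have $[A_j,A_k]=0$ if and only if $[M_j,M_k]=0$.

Let $J_s$ be the Jacobian of $\xi_s$ with respect to $\xi_0$. The \emph{commutator process} and its size are
\begin{equation}\label{eq:c}
c^{jk}_s=\E\big[\nabla f(\xi_T)J_TJ_s^{-1}[A_j,A_k](\xi_s)\,\big|\,\cY_T\big],\qquad \cC=\sum_{j<k}\int_0^T(c_s^{jk})^2ds .
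\end{equation}
We have $c^{jk}_s-c^{jk}_r=O_q(|s-r|^{1/2})$, so we take a continuous version. Note that
\begin{equation}\label{eq:cT}
c_T^{jk}=\gamma_T([M_j,M_k]\varphi).
\end{equation}

\subsection{Discretized Model}\label{sec:disc}

Put $A_{ab}=(\nabla A_b)A_a$. Consider a step $[s,s+\Delta]$, and let $z$ be the increment of $Z$ over it and $\mathbb{Y}^{jk}=\int_s^{s+\Delta}(Y^j_r-Y^j_s)\,dY^k_r$. We move a point $u$ to
\begin{equation}\label{eq:step}
u+A_0(u)\Delta+\sum_aA_a(u)z^a+\sum_{j,k}A_{jk}(u)\mathbb{Y}^{jk}.
\end{equation}
Iterating with $\Delta=\Delta_l$ defines $\xi^l=(X^l,\lambda^l)$. If the $M_k$ commute then $A_{jk}=A_{kj}$, and the last sum equals $\frac12\sum_{j,k}A_{jk}(u)(z^jz^k-\Delta\delta_{jk})$. Only point values of $Y$ are then needed. If $\rho=0$ the last sum vanishes, and \eqref{eq:step} is the discretization of \cite{rj}.

\subsection{Unbiased Estimators and their Cost}

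An \emph{algorithm} has a seed $U$, uniform on $[0,1]$ and independent of $Y$. At each stage it either stops and returns a number $\Fh$, or chooses $v\in H$ and is told $Y(v)$. We call the latter a \emph{read}. All decisions are Borel functions of the seed and of the earlier results. The number $N$ of reads is almost surely finite. The algorithm is \emph{unbiased} if $\E[\Fh|\cY_T]$ exists and equals $F$ almost surely. It is \emph{efficient} if, in addition,
\[
\E[\Fh^2]<\infty\qquad\text{and}\qquad\E[N]<\infty .
\]
The \emph{total cost} also counts random draws, arithmetic operations, and evaluations of $\varphi$, the coefficients and their first derivatives.

We recall the single term estimator of \cite{rhee}. Suppose that $\sum_{l\ge l_0}\E[\Psi_l|\cY_T]$ converges to $F$ in $\mathbb{L}_1$. Draw $L$ independently from a positive mass function $P$ on $\{l_0,l_0+1,\dots\}$, and return $\Fh=\Psi_L/P(L)$. Then
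\begin{equation}\label{eq:st}
\E[\Fh^2]=\sum_{l\ge l_0}\frac{\|\Psi_l\|_2^2}{P(l)},
\end{equation}
and $\Fh$ is unbiased whenever this sum is finite.

\section{Method for Unbiased Estimation}\label{sec:method}

Consider the $n$th step of level $l-1$, of length $\Delta=\Delta_{l-1}$. Let $z_{n,1},z_{n,2}$ be the increments of $Z$ over its two halves. To leading order, two steps of level $l$ from a point $u$ differ from one step of level $l-1$ by
\begin{equation}\label{eq:lead}
{\sum_{a,b}}'A_{ab}(u)\,z^a_{n,1}z^b_{n,2},
\end{equation}
where the prime omits the pairs in which both indices belong to $Y$. These terms accumulate to order $\Delta^{1/2}$. At cost $\Delta^{-1}$, that is just too large for \eqref{eq:st} and the expected cost to be finite together.

The coupling of \cite{gs} exchanges the two half increments of all driving noises. It is unavailable here because it would alter the data. Each product in \eqref{eq:lead} does contain an increment of $W$, which we are free to change. Reversing the signs of these increments, however, moves the path by an amount of order one.

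We therefore reflect the increments of $W$ about their averages over blocks of an intermediate length $\theta$. The path moves by only $\theta^{1/2}$, and the part of \eqref{eq:lead} that survives accumulates to $\Delta\theta^{-1/2}$. Taking $\theta$ of order $\Delta^{1/2}$ gives Algorithm \ref{alg:main}. The base level $l_0$ is fixed in Lemma \ref{lem:exp}.

\begin{algorithm}[H]
\begin{enumerate}
\item Draw $L=l$ with probability $P(l)\propto2^{-5l/4}$, $l\ge l_0$. Read $Y$ on the grid of level $l$, and simulate the increments of $W$ on that grid.
\item If $l=l_0$, return $\Psi_{l_0}/P(l_0)$, where $\Psi_{l_0}=f(\xi_T^{l_0})$.
\item Otherwise group the steps of level $l-1$ into consecutive blocks of $\nu=2^{\lfloor(l-1)/2\rfloor}$ steps. For block $p$ and $i\in\{1,2\}$, let $\bar z_{p,i}$ be the average of $z_{n,i}$ over the steps $n$ of the block.
\item For each $\tau=(\tau_1,\tau_2)\in\{-1,1\}^2$ and each step $n$ of block $p$, set
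\[
z^{\tau,a}_{n,i}=\bar z^a_{p,i}+\tau_i\,(z^a_{n,i}-\bar z^a_{p,i})\quad(a>d_y),\qquad z^{\tau,k}_{n,i}=z^k_{n,i}\quad(k\le d_y).
\]
Run \eqref{eq:step} at levels $l$ and $l-1$ with these increments, obtaining $\xi^{l,\tau}$ and $\xi^{l-1,\tau}$.
\item Return $\Psi_l/P(l)$, where $\Psi_l=\frac14\sum_\tau\big\{f(\xi_T^{l,\tau})-f(\xi_T^{l-1,\tau})\big\}$.
\end{enumerate}
\caption{The Block-Reflected Estimator of $\gamma_T(\varphi)$.}\label{alg:main}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Existence and Non-Existence of Efficient Estimators}

\begin{theorem}\label{thm:main}
Assume (D1). An efficient estimator of $\gamma_T(\varphi)$ exists for every $(x_*,T,\varphi)$ if and only if $[M_j,M_k]=0$ for all $j,k$. More precisely:
\begin{enumerate}
\item If the $M_k$ commute, Algorithm \ref{alg:main} reads only point values of $Y$ and is unbiased. It has finite expected total cost, and finite variance under both $\Pb$ and $\mathbb{P}$.
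\item If $([M_j,M_k]\varphi)(x_*)\neq0$ for some $j,k$, then no efficient estimator exists for any sufficiently small $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each reflection is an orthogonal map of the increments of $W$, so it preserves their law given $Y$. Hence $\sum_{l=l_0}^{l'}\E[\Psi_l|\cY_T]=\E[f(\xi^{l'}_T)|\cY_T]$, which tends to $F$ by Lemma \ref{lem:exp}. Proposition \ref{prop:anti} gives $\|\Psi_l\|_4^2\le C2^{-3l/2}$, so \eqref{eq:st} is finite. The law of $Y$ under $\mathbb{P}$ has density $\gamma_T(1)$, and therefore
\[
\mathbb{E}[\Fh^2]\le\|\gamma_T(1)\|_2\sum_l\|\Psi_l\|_4^2/P(l)<\infty .
\]
The expected total cost is at most $C\sum_l2^lP(l)<\infty$. This proves 1.

By \eqref{eq:cT}, $\E[c^{jk}_T]=\mathbb{E}[([M_j,M_k]\varphi)(X_T)]$, which tends to $([M_j,M_k]\varphi)(x_*)$ as $T\to0$. So $\Pb(\cC>0)>0$ for small $T$, and 2 follows from the next theorem.
\end{proof}

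The next result concerns a single $(x_*,T,\varphi)$. Its first part refers to the variance and the cost given the data, so it reads the same under $\mathbb{P}$ and $\Pb$.

\begin{theorem}\label{thm:path}
Assume (D1).
\begin{enumerate}
\item For every unbiased algorithm, almost surely on $\{\cC>0\}$,
\[
\Var(\Fh|\cY_T)=\infty\qquad\text{or}\qquad\E[N|\cY_T]=\infty .
\]
\item If $\cC=0$ almost surely, there is an efficient estimator that reads only point values.
\end{enumerate}
\end{theorem}

\begin{proof}
Write the output and the number of reads as $\Fh(\omega,Y)$ and $N(\omega,Y)$, where $\omega$ is the value of the seed. Suppose that 1 fails. Then there are $j<k$, an integer $\bar n\ge1$ and an event $\Omega_0\in\cY_T$ of positive probability on which
\[
\int_0^T(c^{jk}_s)^2ds>0,\qquad\int_0^1\Fh(\omega,Y)^2d\omega<\infty,\qquad\int_0^1N(\omega,Y)\,d\omega\le\bar n .
\]
Take independent seeds $U_i$ uniform on $[(i-1)/R,i/R]$, $i\le R$, and put $\bar F_R=R^{-1}\sum_i\Fh(U_i,Y)$. On $\Omega_0$ its conditional mean is $F$. Moreover $R\Var(\bar F_R|\cY_T)$ is the squared $\mathbb{L}_2[0,1]$ distance between $\Fh(\cdot,Y)$ and its averages over the $R$ intervals. This distance tends to zero for every square integrable function. Hence $\sqrt R(\bar F_R-F)\to0$ in conditional probability on $\Omega_0$.

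Let $\Fh_n$ be the algorithm that computes $\bar F_R$, but gives up and returns $0$ if more than $n=2\bar nR$ reads are needed. By Markov's inequality it finishes with conditional probability at least $1/2$ on $\Omega_0$. Thus, for every $\epsilon>0$,
\[
\liminf_{R\to\infty}\Pb\big(\Omega_0\cap\{|\Fh_n-F|\le\epsilon n^{-1/2}\}\big)\ge\Pb(\Omega_0)/2 .
\]
This contradicts Lemma \ref{lem:ball}.

If $\cC=0$ almost surely, Lemma \ref{lem:lip} gives $\|F-\E[F|\cD_l]\|_2\le C2^{-l}$. Use \eqref{eq:st} with $\Psi_0=\E[F|\cD_0]$, $\Psi_l=\E[F|\cD_l]-\E[F|\cD_{l-1}]$ and $P(l)\propto2^{-3l/2}$.
\end{proof}

\begin{rem}
Proposition \ref{prop:anti} does not use commutativity. If the sensor also reports the iterated integrals $\mathbb{Y}^{jk}$ over dyadic intervals, Algorithm \ref{alg:main} has finite variance and finite expected total cost in every model satisfying (D1). The L\'evy area of the data is therefore the only obstruction.
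\end{rem}

\subsection{The Price of Unbiasedness}

The quantitative results rest on an inequality that holds for arbitrary functionals of $Y$. For such a functional $F\in\mathbb{L}_2$, define the symmetric Hilbert--Schmidt operator $\mathsf{K}_F$ on $H$ by
\[
\langle v,\mathsf{K}_Fv'\rangle=\E\big[F\,\{Y(v)Y(v')-\langle v,v'\rangle\}\big].
\]
It is twice the kernel of the second Wiener chaos of $F$.

\begin{prop}\label{prop:trace}
Every efficient estimator of a square integrable functional $F$ of $Y$ satisfies
\[
\Var(\Fh)\,\E[N]\ge\tfrac14\|\mathsf{K}_F\|_{\tr}^2 .
\]
If $F$ lies in the second chaos and $\mathsf{K}_F$ has finite trace norm, there is an unbiased estimator with one read and variance $\frac12\|\mathsf{K}_F\|_{\tr}^2$.
\end{prop}

\begin{proof}
Let $(\mu_i,v_i)$ be the eigenpairs of $\mathsf{K}_F$. Apply Lemma \ref{lem:reveal} to $\Fh-\E[\Fh]$ and $\mathsf{B}=\sum_{i\le n}\operatorname{sign}(\mu_i)v_i\otimes v_i$. Since $\tr(\mathsf{B}^2\Pi)\le N$, we get $\sum_{i\le n}|\mu_i|\le2(\Var(\Fh)\E[N])^{1/2}$ for all $n$. In the second chaos, $F=\frac12\sum_i\mu_i(Y(v_i)^2-1)$. Choose $i$ with probability proportional to $|\mu_i|$ and return $\frac12\|\mathsf{K}_F\|_{\tr}\operatorname{sign}(\mu_i)(Y(v_i)^2-1)$.
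\end{proof}

For $F=\gamma_T(\varphi)$, the commutator process is the jump of the second derivative $D^2F$ across the diagonal. Such a jump makes a contribution of constant order to the trace norm at every dyadic scale. Counting these contributions gives the following.

\begin{theorem}\label{thm:law}
Assume (D1) and $\Pb(\cC>0)>0$. Let $w$ be a positive non-increasing sequence and $\psi(n)=\sum_{i=1}^nw(i)$. There is an unbiased algorithm with $\E[\Fh^2]<\infty$ and $\E[\psi(N)]<\infty$ if and only if
\begin{equation}\label{eq:test}
\sum_{l\ge0}\sqrt{w(2^l)}<\infty .
\end{equation}
When \eqref{eq:test} holds, a single term estimator based on the Euler scheme achieves this, with $N$ replaced by the total cost.
\end{theorem}

\begin{proof}
Take such an algorithm. Lemma \ref{lem:levels} provides mutually orthogonal projections $\mathsf{P}_l$ of rank $2^{l+1}$, and a random orthogonal projection $\Pi$ of rank at most $N+n_0$, such that
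\begin{equation}\label{eq:nl}
\sum_{l\ge l_2}\frac1{n_l}<\infty,\qquad n_l=\E[\tr(\mathsf{P}_l\Pi)].
\end{equation}
The $i$th largest eigenvalue of $\sum_{l_2\le l\le l'}w(2^{l+2})\mathsf{P}_l$ is at most $w(i)$. By Ky Fan's maximum principle and the subadditivity of $\psi$,
\[
\sum_{l\ge l_2}w(2^{l+2})\,n_l\le\E[\psi(N)]+\psi(n_0)<\infty .
\]
With \eqref{eq:nl}, the Cauchy--Schwarz inequality gives \eqref{eq:test}.

Conversely, assume \eqref{eq:test} and put $a_l=(2^{-l}\psi(2^l))^{1/2}$. As $\psi(2^l)\le2\sum_{i\le l}2^iw(2^i)$, we have $a_l\le\sqrt2\sum_{i\le l}2^{(i-l)/2}\sqrt{w(2^i)}$, so $\sum_la_l<\infty$. Also $a_l\ge2^{-l/2}\sqrt{w(1)}$, so we may take $P(l)\propto2^{-l}/a_l$. Let $\Psi_l$ be the difference of $f$ at the Euler approximations of $\xi_T$ of levels $l$ and $l-1$, driven by the same $Z$, and let $\Psi_0$ be the value at level $0$. The Euler scheme has strong order $1/2$ in every $\mathbb{L}_q$, and its $\lambda$-component has all exponential moments, uniformly in $l$. So $\|\Psi_l\|_2^2\le C2^{-l}$, at total cost at most $C2^l$. Both \eqref{eq:st} and $\sum_lP(l)\psi(C2^l)$ are then bounded by a multiple of $\sum_la_l$.
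\end{proof}

\subsection{Discussion of Costs}

If the $M_k$ commute, the average of $\mathcal{O}(\epsilon^{-2})$ independent runs of Algorithm \ref{alg:main} is unbiased and has mean square error $\mathcal{O}(\epsilon^2)$. Its expected total cost is $\mathcal{O}(\epsilon^{-2})$.

Now suppose that $\Pb(\cC>0)>0$. Taking $w(i)=\log^{-\beta}(1+i)$ in Theorem \ref{thm:law} shows that finite variance is compatible with $\E[N/\log^\beta(2+N)]<\infty$ exactly when $\beta>2$. Two further consequences follow.

\begin{cor}\label{cor:price}
Assume (D1) and $\Pb(\cC>0)>0$.
\begin{enumerate}
\item Every unbiased algorithm with $\E[\Fh^2]<\infty$ has $\E[N\wedge x]/\log^2x\to\infty$ as $x\to\infty$. If $N$ is independent of $Y$, the numbers of reads in independent runs satisfy
\[
\frac{N_1+\dots+N_R}{R\log^2R}\longrightarrow\infty\quad\text{in probability.}
\]
\item There is $c>0$ such that, for small $\epsilon>0$, every algorithm with $\Fh\in\mathbb{L}_2$ and bias $\|\E[\Fh|\cY_T]-F\|_2\le\epsilon$ has $\E[\Fh^2]\,\E[N+1]\ge c\log^2(1/\epsilon)$.
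\end{enumerate}
\end{cor}

\begin{proof}
Comparing ranks and using Cauchy--Schwarz, for $l'\ge l_2$,
\[
n_0+\E[N\wedge2^{2l'+2}]\ge\sum_{l'<l\le2l'}n_l\ge(l')^2\Big/\sum_{l>l'}\frac1{n_l}.
\]
With \eqref{eq:nl} this gives the first limit. Put $\mathfrak{m}=\E[N\wedge R]$. The sum $\sum_{i\le R}(N_i\wedge R)$ has mean $R\mathfrak{m}$ and variance at most $R^2\mathfrak{m}$, so Chebyshev's inequality gives the second limit.

For 2, the sum in Lemma \ref{lem:levels} contains at least $2\log_2(1/\epsilon)-C$ levels, while $\sum_ln_l\le\E[N]+n_0$. Apply Cauchy--Schwarz again.
\end{proof}

The biased multilevel Euler method reaches accuracy $\epsilon$ at cost $\mathcal{O}(\epsilon^{-2}\log^2\epsilon)$ \cite{giles}. By part 1, $R\asymp\epsilon^{-2}$ independent runs of any unbiased finite variance estimator whose cost is independent of the data are more expensive than this, by a factor that diverges. The excess can be kept small. The choice $P(l)\propto2^{-l}(l+1)\log_2^2(l+2)$, which \cite{rj} take from \cite{rhee}, gives the Euler estimator $\E[N\wedge x]=\mathcal{O}(\log^2x\,(\log\log x)^2)$. Part 2 shows that truncating the levels does not remove the difficulty.

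Our results have the following limits. We assume more smoothness than \cite{rj}, and our constants depend on $T$. Theorem \ref{thm:law} concerns averages under $\Pb$; we do not prove a version of it for individual records. The estimator in Theorem \ref{thm:path}, part 2, is efficient only in the number of reads, because it requires conditional expectations.

\section{Examples}\label{sec:examples}

\paragraph{Constant correlation.} If $\rho$ is constant, $[M_j,M_k]$ is multiplication by $\rho_j\cdot\nabla h_k-\rho_k\cdot\nabla h_j$. Efficient estimators exist for all $(x_*,T,\varphi)$ exactly when the matrix $(\nabla h)\rho$ is symmetric at every point.

\paragraph{A likelihood that cannot be estimated efficiently.} Take $d_x=1$, $d_y=2$, any $b$ and $\sigma$ satisfying (D1), and
\[
dX_t=b(X_t)dt+\sigma(X_t)dW_t+dB^1_t,\qquad dY^1_t=dB^1_t,\qquad dY^2_t=\tanh(X_t)dt+dB_t^2 .
\]
Then $[A_1,A_2]=(0,\cosh^{-2}x)$. The coefficients do not depend on $\lambda$, so $J_TJ_s^{-1}$ fixes the vector $(0,1)$. For $\varphi=1$ this gives
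\[
c_s^{12}=\E[e^{\lambda_T}\cosh^{-2}(X_s)|\cY_T]>0 .
\]
Thus, for every $T$ and almost every record, each unbiased estimator of the likelihood has infinite variance or infinite expected cost.

\paragraph{The filter and the log-likelihood.} Our lower bounds use only Lemma \ref{lem:hess} and the continuity of $c^{jk}$, and these extend to other targets. Let $F=\Theta(F_1,F_2)$, where $F_1=\gamma_T(\varphi)$, $F_2=\gamma_T(1)$, and $\Theta$ is $F_1/F_2$ or $\log F_2$. The derivatives of $\Theta$ have all moments, since $1/F_2\le\E[e^{-\lambda_T}|\cY_T]$. By the chain rule,
\[
D^2F=\sum_i\partial_i\Theta\,D^2F_i+\sum_{i,i'}\partial_{ii'}\Theta\,DF_i\otimes DF_{i'} .
\]
By \eqref{eq:D1}, $D_sF_i-D_rF_i=O_q(|s-r|^{1/2})$, so $\langle DF_i,\mathsf{P}_lDF_i\rangle=O_q(\Delta_l)$. The second sum therefore falls into the error term of Lemma \ref{lem:hess}. The lemma holds for $F$, with commutator process $\sum_i\partial_i\Theta\,c^{jk}(F_i)$. In the previous example the process for the log-likelihood is $\mathbb{E}[\cosh^{-2}(X_s)|\cY_T]>0$, so the same impossibility holds for it.

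\paragraph{Stochastic differential equations.} If $h=0$ and $\sigma=0$, then $F=\varphi(X_T)$ is a function of the solution to an equation driven by $Y$. Theorem \ref{thm:main} says that solutions can always be estimated efficiently from the driving path exactly when the fields $\rho_k$ commute.

\appendix
\section{Proofs}

\subsection{Adaptive Reads of a Gaussian Path}

Given an algorithm, let $\mathcal{H}$ be generated by its seed and its results. Let $\Pi$ be the orthogonal projection onto the span of the directions that it reads, and let $\Pi^\perp=\mathrm{Id}-\Pi$. We use the following standard fact; see \cite{tww}.
\begin{itemize}
\item[\textbf{(G)}] Given $\mathcal{H}$, the family $(Y(v))_{v\in H}$ is Gaussian with covariance $\langle v,\Pi^\perp v'\rangle$.
\end{itemize}
Indeed, each new direction is a function of what is already known. Conditioning a Gaussian family on one more of its members removes that direction from the covariance. So (G) holds after $n$ reads by induction, and it holds at time $N$ because $\{N=n\}$ is determined by the seed and the first $n$ results. The same argument applies to adaptive affine measurements of a standard Gaussian vector.

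For a symmetric operator $\mathsf{B}=\sum_i\mu_iv_i\otimes v_i$ of finite rank, with the $v_i$ orthonormal, put $Q_{\mathsf{B}}=\sum_i\mu_i(Y(v_i)^2-1)$.

\begin{lem}\label{lem:reveal}
For every algorithm with $\Fh\in\mathbb{L}_2$,
\[
|\E[\Fh Q_{\mathsf{B}}]|\le2\|\Fh\|_2\,\E[\tr(\mathsf{B}^2\Pi)]^{1/2}.
\]
\end{lem}

\begin{proof}
We have $\E[Q_{\mathsf{B}}]=0$ and $\E[Q_{\mathsf{B}}^2]=2\|\mathsf{B}\|^2_{\HS}$. By (G), given $\mathcal{H}$, $Q_{\mathsf{B}}$ is a Gaussian polynomial whose quadratic part has matrix $\Pi^\perp\mathsf{B}\Pi^\perp$. Its conditional variance is thus at least $2\|\Pi^\perp\mathsf{B}\Pi^\perp\|_{\HS}^2$. Also
\[
\|\mathsf{B}\|_{\HS}^2-\|\Pi^\perp\mathsf{B}\Pi^\perp\|_{\HS}^2=\|\Pi\mathsf{B}\Pi\|^2_{\HS}+2\|\Pi^\perp\mathsf{B}\Pi\|^2_{\HS}\le2\tr(\mathsf{B}^2\Pi).
\]
By the law of total variance, $\|\E[Q_{\mathsf{B}}|\mathcal{H}]\|_2^2\le4\E[\tr(\mathsf{B}^2\Pi)]$. Since $\Fh$ is $\mathcal{H}$-measurable, Cauchy--Schwarz finishes the proof.
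\end{proof}

\subsection{The Second Derivative of the Solution}

Regard $G=f(\xi_T)$ as a function of the initial point $\xi_0$, and let $\nabla$ acting on random fields denote differentiation in that point. For a vector field $V$, let $\widetilde V_s=J_s^{-1}V(\xi_s)$ be its pull-back under the flow. Under (D1), $G$ is smooth in the sense of Malliavin, and $\nabla G$ and $\nabla^2G$ have all moments. The processes $\widetilde A_{a,s}$ and $\nabla\widetilde A_{a,s}$ have all moments, and their increments are $O_q(|s-r|^{1/2})$. The formula $D^a_r\xi_s=J_s\widetilde A_{a,r}$, $r\le s$, gives
\begin{equation}\label{eq:D1}
D^b_sG=\nabla G\cdot\widetilde A_{b,s}.
\end{equation}
By the flow property, the right side is the value at $\xi_s$ of a smooth random field that depends only on the noise after time $s$. For $r<s$, the chain rule then shows that $D_r^a$ acts on it as differentiation of the initial point in the direction $\widetilde A_{a,r}$. Hence
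\begin{equation}\label{eq:D2}
D^a_rD^b_sG=K^{ab}(r,s)\,1_{r<s}+K^{ba}(s,r)\,1_{s<r}\quad\text{for almost all }(r,s),
\end{equation}
where
\[
K^{ab}(r,s)=\nabla^2G(\widetilde A_{a,r},\widetilde A_{b,s})+\nabla G\cdot(\nabla\widetilde A_{b,s})\widetilde A_{a,r}.
\]
The derivatives of $F$ are the conditional expectations, given $\cY_T$, of the derivatives of $G$ in the directions of $Y$. Pull-back commutes with the Lie bracket, so
\begin{equation}\label{eq:jump}
\E[K^{jk}(s,s)-K^{kj}(s,s)|\cY_T]=\E\big[\nabla G\cdot\widetilde{[A_j,A_k]}_s\big|\cY_T\big]=c^{jk}_s .
\end{equation}

Fix $j<k$ and write $c=c^{jk}$. For $0\le m<2^l$, let $s_m=m\Delta_l$ and $I_m=[s_m,s_{m+1})$. For an interval $I$ with left and right halves $I^-$ and $I^+$, let $\chi_I=|I|^{-1/2}(1_{I^-}-1_{I^+})$. Let $e_m\in H$ equal $\chi_{I_m}$ in component $j$, and let $e'_m\in H$ equal $\chi_{I_m^-}$ in component $k$; their other components are zero. These are elements of the Haar basis.

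Let $\mathsf{P}_l$ be the projection onto their span, and put $\mathsf{S}_m=e_m\otimes e_m'+e_m'\otimes e_m$. The $\mathsf{P}_l$ have rank $2^{l+1}$ and are mutually orthogonal. The coordinates $Y(e_m),Y(e'_m)$ are independent of $\cD_l$.

\begin{lem}\label{lem:hess}
With $\kappa=-\sqrt2/16$,
\[
\Big\|\mathsf{P}_l(D^2F)\mathsf{P}_l-\kappa\Delta_l\sum_mc_{s_m}\mathsf{S}_m\Big\|_{\HS}=O_q(\Delta_l).
\]
\end{lem}

\begin{proof}
Consider the matrix entry for two of the basis functions. Let their non-zero components be $v$ and $v'$, in positions $a$ and $b$, supported in $I_m$ and $I_{m'}$. Both have integral zero and $\mathbb{L}_1$ norm at most $\Delta_l^{1/2}$.

Suppose that $m\ne m'$. On $I_m\times I_{m'}$ the kernel \eqref{eq:D2} is a finite sum of terms $\Theta\,g(r)g'(s)$. Here $\Theta=O_q(1)$, and $g$ and $g'$ have increments $O_q(\Delta_l^{1/2})$ on these intervals. As $v$ and $v'$ have integral zero, we may subtract $g(s_m)$ from $g$ and $g'(s_{m'})$ from $g'$. The entry is therefore $O_q(\Delta_l^2)$.

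Suppose that $m=m'$. Replacing both arguments of $K^{ab}$ and $K^{ba}$ by $s_m$ changes the entry by $O_q(\Delta_l^{3/2})$. Since $\iint v(r)v'(s)\,dr\,ds=0$, what is left is
\[
\E[K^{ab}(s_m,s_m)-K^{ba}(s_m,s_m)|\cY_T]\iint_{r<s}v(r)v'(s)\,dr\,ds .
\]
This vanishes if $a=b$. For the pair $(e_m,e_m')$, direct integration shows that the double integral is $\kappa\Delta_l$, and \eqref{eq:jump} identifies the first factor as $c_{s_m}$.

There are $\mathcal{O}(\Delta_l^{-2})$ entries of the first kind and $\mathcal{O}(\Delta_l^{-1})$ of the second. Summing the squared errors gives the result.
\end{proof}

\begin{lem}\label{lem:lip}
If $\cC=0$ almost surely, then $\|F-\E[F|\cD_l]\|_2\le C\Delta_l$.
\end{lem}

\begin{proof}
By It\^o's formula, $d\widetilde A_{k,s}=\sum_a\widetilde{[A_a,A_k]}_s\,dZ^a_s+O_q(1)\,ds$. Put $\Theta_a=\nabla G\cdot\widetilde{[A_a,A_k]}_r$. For $r<s$, \eqref{eq:D1} gives
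\[
D^k_sF-D^k_rF=\sum_a\E[\Theta_a(Z^a_s-Z^a_r)|\cY_T]+O_q(s-r).
\]
The term with $a=j\le d_y$ equals $c_r^{jk}(Y^j_s-Y^j_r)=0$. For $a>d_y$, Gaussian integration by parts in $W$ turns the term into $\int_r^s\E[D^a_t\Theta_a|\cY_T]\,dt=O_q(s-r)$. So $s\mapsto D_sF$ is Lipschitz in $\mathbb{L}_2$.

By the Gaussian Poincar\'e inequality, applied given $\cD_l$, $\|F-\E[F|\cD_l]\|_2^2$ is at most the expected squared distance in $H$ between $DF$ and its averages over the intervals $I_m$. This is at most $C\Delta_l^2$.
\end{proof}

\subsection{Lower Bounds}

We use the Carbery--Wright inequality \cite[Theorem 8]{cw}. There is a universal $C$ such that every non-zero polynomial $\mathcal{Q}$ of degree at most two in a Gaussian vector, of any dimension, satisfies
\[
\Pb\big(|\mathcal{Q}|\le\eta\|\mathcal{Q}\|_2\big)\le C\eta^{1/2}\qquad(\eta>0).
\]

\begin{lem}\label{lem:ball}
With the supremum taken over all algorithms that make at most $n$ reads,
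\[
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sup\ \Pb\Big(\int_0^Tc_s^2\,ds>0,\ |\Fh-F|\le\epsilon n^{-1/2}\Big)=0 .
\]
\end{lem}

\begin{proof}
Let $\zeta$ be the vector of the $2^{l+1}$ coordinates $Y(e_m),Y(e'_m)$. Let $\mathcal{Z}_l\supset\cD_l$ be generated by all other Haar coordinates. Put $\hat c_m=\E[c_{s_m}|\cD_l]$ and $\mathsf{K}_l=\kappa\Delta_l\sum_m\hat c_m\mathsf{S}_m$. The set $\{c_s:s\le T\}$ is compact in $\mathbb{L}_2$, so
\begin{equation}\label{eq:chat}
\max_m\ \sup_{s\in I_m}\|\hat c_m-c_s\|_2\longrightarrow0\qquad(l\to\infty).
\end{equation}

\emph{Step 1: $F$ is nearly quadratic in $\zeta$.} By Lemma \ref{lem:hess} and \eqref{eq:chat}, the Hessian in $\zeta$ of $F-\frac12\zeta^*\mathsf{K}_l\zeta$ has expected squared Hilbert--Schmidt norm $o(\Delta_l)$. If a function of $\zeta$ has Hermite components $g_i$ of degree $i$, the expected squared norm of its Hessian is $\sum_ii(i-1)\|g_i\|_2^2$. Applying this given $\mathcal{Z}_l$, we obtain
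\begin{equation}\label{eq:quad}
\|F-\mathcal{Q}_l\|_2=o(\Delta_l^{1/2}),
\end{equation}
where $\mathcal{Q}_l$ is a polynomial of degree at most two in $\zeta$, with $\mathcal{Z}_l$-measurable coefficients and Hessian $\mathsf{K}_l$.

\emph{Step 2: the Hessian has many large eigenvalues.} The eigenvalues of $\mathsf{K}_l$ are $\pm\kappa\Delta_l\hat c_m$. For $\delta\in(0,1)$, let $E_{l,\delta}\in\cD_l$ be the event that $|\hat c_m|\ge\delta$ for at least $\delta2^l$ indices $m$. By \eqref{eq:chat},
\[
\limsup_{l\to\infty}\Pb\Big(\Big\{\int_0^Tc_s^2ds>0\Big\}\setminus E_{l,\delta}\Big)\le\Pb\Big(\int_0^Tc_s^2ds>0,\ \mathrm{Leb}\{s:|c_s|>2\delta\}\le2\delta T\Big)=:\eta(\delta),
\]
and $\eta(\delta)\to0$ as $\delta\to0$.

\emph{Step 3: $n$ reads cannot remove them.} Choose $l$ with $2n\le\delta2^l<4n$. Given $\mathcal{Z}_l$ and the seed, the algorithm makes at most $n$ adaptive affine measurements of $\zeta$. Condition also on their results. Then $\Fh$ is fixed, and by (G) the vector $\zeta$ is Gaussian with covariance $\Pi^\perp$, where $\Pi$ has rank at most $n$.

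The matrix $\Pi^\perp\mathsf{K}_l\Pi^\perp$ differs from $\mathsf{K}_l$ by a matrix of rank at most $2n$. On $E_{l,\delta}$ it therefore has at least $2\delta2^l-2n\ge\delta2^l$ singular values of size at least $|\kappa|\Delta_l\delta$. The conditional variance of $\mathcal{Q}_l-\Fh$ is thus at least
\[
\tfrac12\|\Pi^\perp\mathsf{K}_l\Pi^\perp\|^2_{\HS}\ge\tfrac12\kappa^2\delta^3T^22^{-l}\ge\frac{\kappa^2\delta^4T^2}{8n}.
\]
The Carbery--Wright inequality gives $\Pb(E_{l,\delta},\,|\mathcal{Q}_l-\Fh|\le2\epsilon n^{-1/2})\le C_\delta\epsilon^{1/2}$.

By \eqref{eq:quad}, $\Pb(|F-\mathcal{Q}_l|>\epsilon n^{-1/2})\to0$. The upper limit in the lemma is hence at most $\eta(\delta)+C_\delta\epsilon^{1/2}$. Let $\epsilon\to0$, and then $\delta\to0$.
\end{proof}

\begin{lem}\label{lem:levels}
Suppose that $\Pb(\int_0^Tc_s^2ds>0)>0$. There are $c_0>0$ and integers $l_2,n_0$ with the following property. For every algorithm with $\Fh\in\mathbb{L}_2$ and bias $\|\E[\Fh|\cY_T]-F\|_2\le\epsilon$, where $\epsilon\ge0$, there is a random orthogonal projection $\Pi$ of rank at most $N+n_0$ such that $n_l=\E[\tr(\mathsf{P}_l\Pi)]$ satisfies
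\[
\sum_{l\ge l_2:\ \epsilon2^{l/2}\le c_0}\frac1{n_l}\le\frac{\E[\Fh^2]}{c_0^2}.
\]
\end{lem}

\begin{proof}
There are $s_*$ and $l_1$ for which $\E[c_{s_*}|\cD_{l_1}]$ is not almost surely zero. Let $\Phi$ be its sign. The function $s\mapsto\E[\Phi c_s]$ is continuous, and is positive at $s_*$. Choose $\varsigma_m\in\{-1,1\}$ with $\varsigma_m\kappa\E[\Phi c_{s_m}]\ge0$, and set
\[
\mathsf{B}_l=\tfrac12\sum_m\varsigma_m\mathsf{S}_m,\qquad Q_l=Q_{\mathsf{B}_l}=\sum_m\varsigma_mY(e_m)Y(e'_m).
\]
Then $\mathsf{B}_l^2=\mathsf{P}_l/4$ and $\|Q_l\|_2=2^{l/2}$.

For $l\ge l_1$, $\Phi$ does not depend on the coordinates that appear in $Q_l$. Integrating by parts twice and using Lemma \ref{lem:hess},
\[
\E[F\Phi Q_l]=\sum_m\varsigma_m\E[\Phi\langle e_m,(D^2F)e'_m\rangle]=|\kappa|\Delta_l\sum_m|\E[\Phi c_{s_m}]|+\mathcal{O}(2^{l/2}\Delta_l).
\]
This converges to $|\kappa|\int_0^T|\E[\Phi c_s]|\,ds>0$. So there are $c_0>0$ and $l_2$ such that $\E[F\Phi Q_l]\ge2c_0$ for $l\ge l_2$. For each level in the sum of the lemma, it follows that
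\[
\E[\Fh\Phi Q_l]\ge2c_0-\epsilon2^{l/2}\ge c_0 .
\]

The product $\Fh\Phi$ is the output of an algorithm that makes $n_0=d_y2^{l_1}$ additional reads. Let $\Pi$ be its projection. Apply Lemma \ref{lem:reveal} with $\mathsf{B}=\sum_l\beta_l\mathsf{B}_l$, where $\beta_l\ge0$ and the sum is over finitely many of these levels. This gives
\[
c_0\sum_l\beta_l\le\|\Fh\|_2\Big(\sum_l\beta_l^2n_l\Big)^{1/2}.
\]
In particular each $n_l$ is positive. Take $\beta_l=1/n_l$.
\end{proof}

\subsection{Variance of the Block-Reflected Estimator}

On a grid of step $\Delta$ in $[0,T]$ with filtration $(\mathcal{G}_n)$, say that $\mathcal{G}_{n+1}$-measurable variables $r_n$ have \emph{order} $\varepsilon$ if
\[
r_n=O_q(\varepsilon\Delta^{1/2})\qquad\text{and}\qquad\E[r_n|\mathcal{G}_n]=O_q(\varepsilon\Delta).
\]
The inequalities of Burkholder and Minkowski give two facts.
\begin{itemize}
\item[(B1)] If $(r_n)$ has order $\varepsilon$, then $\sum_{n_1\le n<n_2}r_n=O_q(\varepsilon((n_2-n_1)\Delta)^{1/2})$.
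\item[(B2)] Let $q\ge2$ and $d_n=\sum_{i<n}\Lambda_i+R_n$. Suppose that $\Lambda_i$ is $\mathcal{G}_{i+1}$-measurable, with $\|\Lambda_i\|_q\le C\Delta^{1/2}\|d_i\|_q$ and $\|\E[\Lambda_i|\mathcal{G}_i]\|_q\le C\Delta\|d_i\|_q$. Then $\max_n\|d_n\|_q\le C\max_n\|R_n\|_q$.
\end{itemize}
For (B2), apply Gronwall's lemma to $\|d_n\|_q^2\le C\Delta\sum_{i<n}\|d_i\|_q^2+2\|R_n\|_q^2$.

\begin{lem}\label{lem:exp}
At its grid times, $\xi^l-\xi=O_q(\Delta_l^{1/2})$. There is $l_0$ such that $\sup_{l\ge l_0}\E[e^{8\lambda^l_T}]<\infty$. Consequently $f(\xi^l_T)\to f(\xi_T)$ in $\mathbb{L}_2$.
\end{lem}

\begin{proof}
The last sum in \eqref{eq:step} has order $\Delta^{1/2}$. The first claim therefore follows from (B1), (B2) and the strong order of the Euler scheme.

An increment of $\lambda^l$ is at most $\sum_kh_kz^k+\sum_{j,k}\alpha_{jk}\mathbb{Y}^{jk}$, with $h_k$ and $\alpha_{jk}$ bounded and known at the start of the step. The array $\mathbb{Y}/\Delta$ is centred, and has a fixed law with exponential tails. For small $\Delta$, Cauchy--Schwarz bounds the conditional expectation of $\exp(8\times\text{increment})$ by $e^{C\Delta}$. Iterating gives the second claim. The third follows because $|\nabla f|\le Ce^\lambda$.
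\end{proof}

\begin{prop}\label{prop:anti}
Assume (D1). In Algorithm \ref{alg:main}, $\|\Psi_l\|_4\le C\Delta_l^{3/4}$ for all $l>l_0$.
\end{prop}

\begin{proof}
Put $\Delta=\Delta_{l-1}$ and $\theta=\nu\Delta$, so that $\theta\asymp\Delta^{1/2}$. Steps 1 and 2 concern the unreflected increments. Let $u_n$ and $u'_n$ be the values of $\xi^l$ and $\xi^{l-1}$ at time $n\Delta$. Put $d_n=u_n-u'_n$ and $z_n=z_{n,1}+z_{n,2}$.

\emph{Step 1: the local error.} Let $\mathbb{Y}_{n,1}$, $\mathbb{Y}_{n,2}$ and $\mathbb{Y}_n$ be the iterated integrals over the two halves and the whole of step $n$. Then
\[
\mathbb{Y}^{jk}_n=\mathbb{Y}^{jk}_{n,1}+\mathbb{Y}^{jk}_{n,2}+z^j_{n,1}z^k_{n,2}.
\]
Let $u_n+g$ be the value of $\xi^l$ after the first half. Two half steps from $u_n$, minus one full step from $u_n$, equal the expression \eqref{eq:lead} at $u=u_n$ plus
\begin{align*}
r_n={}&\{A_0(u_n+g)-A_0(u_n)\}\tfrac\Delta2+\sum_b\Big\{A_b(u_n+g)-A_b(u_n)-\sum_aA_{ab}(u_n)z^a_{n,1}\Big\}z^b_{n,2}\\
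&+\sum_{j,k}\{A_{jk}(u_n+g)-A_{jk}(u_n)\}\mathbb{Y}^{jk}_{n,2}.
\end{align*}
Here $g=\sum_aA_a(u_n)z^a_{n,1}+O_q(\Delta)$. By Taylor's formula $r_n=O_q(\Delta^{3/2})$. The first term of $r_n$ has conditional mean $\mathcal{O}(\Delta^2)$, and the other two have conditional mean zero. So $(r_n)$ has order $\Delta$.

By Lemma \ref{lem:exp}, $d_n=O_q(\Delta^{1/2})$. Hence $\{A_{jk}(u_n)-A_{jk}(u'_n)\}\mathbb{Y}^{jk}_n$ also has order $\Delta$. We obtain
\begin{equation}\label{eq:rec}
d_{n+1}-d_n=\{A_0(u_n)-A_0(u'_n)\}\Delta+\sum_a\{A_a(u_n)-A_a(u'_n)\}z^a_n+{\sum_{a,b}}'A_{ab}(u_n)z^a_{n,1}z^b_{n,2}+r'_n,
\end{equation}
where $(r'_n)$ has order $\Delta$. The whole right side has order $\Delta^{1/2}$. By (B1), $d_n-d_{p\nu}=O_q((\theta\Delta)^{1/2})$ for $n$ in block $p$.

\emph{Step 2: freezing on blocks.} Let $\hat u_p$ be the Euler approximation of $\xi_{p\theta}$ with step $\theta$. It is a function of the block increments $Z_{[p]}=Z_{(p+1)\theta}-Z_{p\theta}$ only. For $n$ in block $p$, both $u_n-\hat u_p$ and $u'_n-\hat u_p$ are $O_q(\theta^{1/2})$. Therefore
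\[
A_a(u_n)-A_a(u'_n)=\nabla A_a(\hat u_p)d_{p\nu}+O_q((\theta\Delta)^{1/2}),\qquad A_{ab}(u_n)=A_{ab}(\hat u_p)+O_q(\theta^{1/2}),
\]
and the first relation also holds for $a=0$. These remainders are known at time $n\Delta$. Making the substitutions in \eqref{eq:rec} thus leaves an error of order $(\theta\Delta)^{1/2}$.

Let $\Sigma^{ab}_p$ be the sum of $z^a_{n,1}z^b_{n,2}$ over block $p$. Define $\hat d_0=0$ and
\begin{equation}\label{eq:lin}
\hat d_{p+1}=\hat d_p+\nabla A_0(\hat u_p)\hat d_p\,\theta+\sum_a\nabla A_a(\hat u_p)\hat d_p\,Z^a_{[p]}+{\sum_{a,b}}'A_{ab}(\hat u_p)\Sigma^{ab}_p .
\end{equation}
Use (B1) on the grid of step $\Delta$, and then (B2) on the grid of step $\theta$. This gives $d_{p\nu}-\hat d_p=O_q((\theta\Delta)^{1/2})$.

Let $p_*=T/\theta$. The first two derivatives of $f$ are bounded by $Ce^\lambda$. The variable $e^\lambda$ is bounded in $\mathbb{L}_8$ at each of $\xi^l_T$, $\xi^{l-1}_T$ and $\hat u_{p_*}$. Taylor's formula and H\"older's inequality yield
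\begin{equation}\label{eq:one}
\big\|f(\xi^l_T)-f(\xi_T^{l-1})-\nabla f(\hat u_{p_*})\hat d_{p_*}\big\|_4\le C(\theta\Delta)^{1/2}.
\end{equation}

\emph{Step 3: averaging the reflections.} Each reflection preserves the joint law of $Y$ and the increments of $W$, so \eqref{eq:one} holds for each $\tau$. It also preserves the block increments $Z_{[p]}$, so the sequence $\hat u$ is the same for all $\tau$. The recursion \eqref{eq:lin} is linear in $(\hat d,\Sigma)$. The average $\bar d$ of its four solutions therefore solves \eqref{eq:lin} with $\Sigma$ replaced by its average over $\tau$.

Averaging over $\tau_i$ replaces a $W$-component of $z_{n,i}$ by its block mean, and leaves a $Y$-component unchanged. In the primed sum at least one of $a,b$ belongs to $W$, so
\[
\frac14\sum_\tau\Sigma_p^{ab,\tau}=\nu\,\bar z^a_{p,1}\bar z^b_{p,2}.
\]
The two block means are independent centred Gaussian variables of variance $\Delta/(2\nu)$, independent of the earlier blocks. The product is thus centred and $O_q(\Delta)$. On the grid of step $\theta$, the forcing term in the recursion for $\bar d$ has order $\Delta\theta^{-1/2}$. By (B1) and (B2), $\bar d_{p_*}=O_q(\Delta\theta^{-1/2})$. Averaging \eqref{eq:one} over $\tau$, we conclude that
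\[
\|\Psi_l\|_4\le C\big\{(\theta\Delta)^{1/2}+\Delta\theta^{-1/2}\big\}\le C\Delta^{3/4}.\qedhere
\]
\end{proof}

\end{document}
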